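# Saddle avoidance for generically perturbed composite problems with unknown structure: negative curvature and noise succeed, random initialization can fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f(x)+h(c(x))$, where $f$ and $c$ are $C^2$, the Hessian of the Lagrangian is bounded, and $h$ is an arbitrary finite convex function. No active manifold or semialgebraic structure is assumed. For almost every linear perturbation of $f$ and shift of $c$, we show that bounded iterates of a trust region method converge superlinearly to a strict local minimizer. For almost every linear perturbation, almost surely bounded iterates of the stochastic subgradient method also converge to a strict local minimizer, provided that the noise is bounded and nondegenerate and the step sizes are proportional to $k^{-a}$, $1/2<a<1$.

The main result is that random initialization cannot replace these two devices. For any fixed step size, however small, we construct an everywhere twice differentiable function on $\mathbb{R}^3$ with bounded Hessian on which gradient descent, with a random initial point and a random linear perturbation, converges to a nondegenerate saddle point with probability arbitrarily close to one. Damped proximal methods likewise fail with positive probability.

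**Key words.** nonsmooth optimization; trust-region method; negative-curvature direction; saddle point; random initialization; generic regularity

## 1 Introduction

A descent method for a nonconvex problem may converge to a saddle point. There are three standard remedies: searching along directions of negative curvature, adding noise to the iteration [15], and choosing the initial point at random [13, 14]. Each of them excludes nondegenerate saddle points of a $C^2$ function. By Sard's theorem, all critical points become nondegenerate after almost every linear perturbation. Thus, for generic smooth problems, all three lead to local minimizers.

The corresponding nonsmooth results rely on a smooth manifold along which the objective function is smooth. Yamashita [19] proposed a trust region method with negative-curvature searches for composite problems. His analysis assumes local linearity of the outer function, nondegeneracy and strict complementarity, and he left problems with unknown structure for future study. Related second-order methods were given by Bodard, Ahookhosh and Patrinos [3]. Davis and Drusvyatskiy [7] treated random initialization of damped proximal methods. Noise was treated by Bianchi, Hachem and Schechtman [1], by Davis, Drusvyatskiy and Jiang [8], and, under a smoothness assumption on the Moreau envelope, in [5]. See also the discussion in [18]. The approximate optimality conditions of [4] need no manifold, but they involve the global minimization of nonconvex nonsmooth models.

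The required manifolds exist generically when the data are semialgebraic or definable [7, 10]. A general convex function need not have them. Moreover, definability is not preserved by taking expectations. It is therefore natural to ask which of the three remedies works without any such structure. This paper gives the following answers.

* Negative curvature works for every finite convex outer function and almost every perturbation, under (A.I) and (A.II) below and boundedness of the iterates (Theorem 4).
* Noise works for almost every linear perturbation of every finite weakly convex function, under the conditions stated in the abstract (Theorem 5).
* Random initialization can fail for gradient descent and damped proximal methods with fixed parameters (Theorem 10 and Corollary 11).

The last result is the main one. Saddle points attracting a set of positive measure are known for particular nonsmooth or $C^1$ functions [7], but semialgebraic examples for damped methods disappear under a generic linear perturbation. Ours does not. It shows that continuity of the Hessian in [13], and definability in the generic conclusion of [7], cannot simply be dropped.

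We consider the problem

$$\text{minimize}\ \ F(x)=f(x)-v^Tx+h(c(x)+u),\quad x\in\mathbb{R}^n, \tag{1}$$

where $u\in\mathbb{R}^m$ and $v\in\mathbb{R}^n$ are perturbations. Let $L(x,y)=f(x)-v^Tx+c(x)^Ty$ and $\nabla c(x)\in\mathbb{R}^{n\times m}$. A pair $(x^*,y^*)$ is a KKT pair if

$$\nabla_xL(x^*,y^*)=0,\qquad y^*\in\partial h(c(x^*)+u).$$

Let $P(w)=\operatorname{argmin}_z\{h(z)+\frac12\|z-w\|^2\}$, and define

$$\Psi(x,w)=\big(\nabla f(x)+\nabla c(x)(w-P(w)),\ P(w)-c(x)\big).$$

With $w^*=c(x^*)+u+y^*$, the KKT condition is equivalent to $\Psi(x^*,w^*)=(v,u)$.

**Definition 1.** A KKT point $x^*$ is *regular* if, for each of its multipliers, $P$ is differentiable at $w^*$ and $\Psi'(x^*,w^*)$ is nonsingular.

Differentiability is required at one point only. Under the conditions of [19], $P'(w^*)$ is the projection onto the $\mathcal U$-space of $h$.

Norms are Euclidean or spectral, and $e_i$ is the $i$-th unit vector. We assume the following for problem (1).

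**Assumptions**

(A.I) The functions $f$ and $c$ are twice continuously differentiable, and $h:\mathbb{R}^m\to\mathbb{R}$ is convex.

(A.II) There exists $\rho>0$ such that $\|\nabla^2_{xx}L(x,y)\|\le\rho$ for all $x$ and all subgradients $y$ of $h$. □

## 2 Trust-region method

### 2.1 Generic regularity

We use the following consequence of Rademacher's theorem and the area formula [12, Chapter 3].

(S) Let $\Theta:\mathbb{R}^N\to\mathbb{R}^N$ be locally Lipschitz, and let $Z$ be a null set. For almost every $b$, each solution of $\Theta(z)=b$ lies outside $Z$, and $\Theta$ has a nonsingular derivative there.

The use of proximal mappings in such arguments is well known [11, 16].

**Lemma 2.** *For almost every $(u,v)$, all KKT points of (1) are regular. A regular KKT point has a unique multiplier.*

*Proof.* The map $P$ is Lipschitz, so it is differentiable outside a null set $Z_0$. Apply (S) to $\Psi$ with $Z=\mathbb{R}^n\times Z_0$. The multipliers of a regular point are isolated and form a convex set, so there is only one. □

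### 2.2 Subproblem for step calculation

Fix $\tau>\rho$. As in [19], we use the convex subproblem

$$\Phi(x)=\min_d\Big\{f(x)-v^Tx+(\nabla f(x)-v)^Td+h\big(c(x)+u+\nabla c(x)^Td\big)+\frac\tau2\|d\|^2\Big\}. \tag{2}$$

Let $d(x)$ be its solution, and let $y(x)$ be any of its multipliers. The map $d$ is continuous and vanishes exactly at KKT points. By (A.II) and the subgradient inequality, linearizing $f$ and $c$ changes $F(x+d)$ by at most $\rho\|d\|^2/2$. Together with the strong convexity of (2), this gives

$$F(x+d(x))\le\Phi(x)\le F(x)-\frac\tau2\|d(x)\|^2. \tag{3}$$

We use $\Phi$ as a merit function, following the use of envelopes in [3, 17]. As a substitute for its gradient, we take

$$g(x)=-\big(\tau I-\nabla^2_{xx}L(x,y(x))\big)d(x).$$

**Lemma 3.** *Let $x^*$ be a regular KKT point. There exists a nonsingular symmetric matrix $S$ such that, as $s\to0$,*

$$g(x^*+s)=Ss+\mathrm{o}(\|s\|),\qquad \Phi(x^*+s)=F(x^*)+\tfrac12s^TSs+\mathrm{o}(\|s\|^2). \tag{4}$$

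*In particular, $\|d(x^*+s)\|$ is bounded above and below by positive multiples of $\|s\|$ for small $s$.*

*Proof.* Put $G=\nabla^2_{xx}L(x^*,y^*)$, $C=\nabla c(x^*)$ and $W=P'(w^*)$. Since $P$ is the nonexpansive gradient of a convex function, $W$ is symmetric and $0\preceq W\preceq I$.

Let $x=x^*+s$, $d=d(x)$ and $w=c(x)+u+\nabla c(x)^Td+y(x)$. The optimality condition of (2) is

$$\Psi(x,w)-(v,u)=(-\tau d,\ \nabla c(x)^Td).$$

As $s\to0$, we have $d\to0$. Also $y(x)$ is bounded, and its accumulation points are multipliers of $x^*$. Hence $\omega=w-w^*\to0$. Up to errors $\mathrm{o}(\|s\|+\|d\|+\|\omega\|)$, it follows that

$$\tau d+C(I-W)\omega=-Gs,\qquad W\omega-C^Td=C^Ts. \tag{5}$$

The linear system (5) for $(d,\omega)$ is nonsingular. Indeed, $s=0$ implies $\tau\|d\|^2+\omega^TW(I-W)\omega=0$. Thus $d=0$, and then $\omega=0$ by regularity. Therefore the actual pair $(d,\omega)$ differs from the solution of (5) by $\mathrm{o}(\|s\|)$.

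Define $Ss=-(\tau I-G)d$, where $d$ solves (5). This gives the first relation in (4). If $Ss=0$, then $d=0$ and $(s,\omega)\in\ker\Psi'(x^*,w^*)$, so $s=0$. For two solutions of (5), with $t_i=s_i+d_i$, substitution gives

$$s_2^TSs_1=t_2^TGt_1+\omega_2^TW(I-W)\omega_1+d_2^T(\tau I-G)d_1. \tag{6}$$

Hence $S$ is symmetric.

The function $h(P(w))+\frac12\|w-P(w)\|^2$ has gradient $w-P(w)$. Expanding it at $w^*$ yields

$$h(P(w))=h(P(w^*))+y^{*T}(P(w)-P(w^*))+\tfrac12\omega^TW(I-W)\omega+\mathrm{o}(\|\omega\|^2).$$

Since $P(w)=c(x)+u+\nabla c(x)^Td$, we obtain

$$\Phi(x)-F(x^*)=\tfrac12s^TGs+s^TGd+\tfrac\tau2\|d\|^2+\tfrac12\omega^TW(I-W)\omega+\mathrm{o}(\|s\|^2).$$

By (6), this is the second relation in (4). □

### 2.3 Algorithm

**Algorithm UTR**

Step 0. Choose $x_0\in\mathbb{R}^n$, and set $k=0$.

Step 1. Solve (2) at $x_k$. Set $r_k=\|d(x_k)\|+1/(k+1)$ and $\delta_k=\sqrt{r_k}$.

Step 2. Let $B_k$ be the symmetric part of the matrix whose $i$-th column is $(g(x_k+r_ke_i)-g(x_k))/r_k$.

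Step 3. Let $s_k$ minimize $g(x_k)^Ts+\frac12s^TB_ks$ subject to $\|s\|\le\delta_k$.

Step 4. If $\Phi(x_k+s_k)\le\Phi(x_k)$, set $z_k=x_k+s_k$. Otherwise set $z_k=x_k$.

Step 5. Set $x_{k+1}=z_k+d(z_k)$ and $k:=k+1$. Go to Step 1.

Each iteration solves $n+2$ convex subproblems and one ordinary trust-region subproblem. The function $h$ enters only through (2). Step 5 takes the place of both the projection and the second-order correction in [19].

## 3 Convergence

### 3.1 Negative curvature

**Theorem 4.** *Assume (A.I) and (A.II). For almost every $(u,v)$, every bounded sequence generated by Algorithm UTR converges Q-superlinearly to a local minimizer of $F$ at which quadratic growth holds.*

*Proof.* Choose $(u,v)$ as in Lemma 2. By (3),

$$F(x_{k+1})\le\Phi(z_k)\le\Phi(x_k)\le F(x_k)-\frac\tau2\|d(x_k)\|^2.$$

Thus $d(x_k)\to0$. Any accumulation point $x^*$ is a regular KKT point, and $F(x_k)\ge F(x^*)$ for all $k$. By Lemma 3, as $\|x_k-x^*\|+1/k\to0$, we have

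$$r_k\to0,\qquad \|x_k-x^*\|+\|g(x_k)\|=\mathrm{O}(r_k)=\mathrm{o}(\delta_k),\qquad B_k\to S.$$

Suppose that $\lambda_{\min}(S)<0$. Along a subsequence converging to $x^*$, Step 3 and (4) give

$$\Phi(x_k+s_k)=F(x^*)+\tfrac12\lambda_{\min}(S)\delta_k^2+\mathrm{o}(\delta_k^2).$$

Hence $F(x_{k+1})<F(x^*)$ for some $k$, a contradiction. Therefore $S\succ0$, and quadratic growth follows from $F\ge\Phi$.

If $k$ is large and $x_k$ is close to $x^*$, then $s_k=-B_k^{-1}g(x_k)$ and $x_k+s_k-x^*=\mathrm{o}(\|x_k-x^*\|)$. By (4), this step is accepted. Lemma 3 then gives $x_{k+1}-x^*=\mathrm{o}(\|x_k-x^*\|)$. Thus the whole sequence converges superlinearly. □

### 3.2 Noise

In this subsection, $F_0:\mathbb{R}^n\to\mathbb{R}$ is any function such that $F_0+\frac\rho2\|\cdot\|^2$ is convex, and $F(x)=F_0(x)-v^Tx$. This includes (1) for each fixed $u$. Consider

$$x_{k+1}=x_k-\gamma_k(g_k+\xi_k),\qquad g_k\in\partial F(x_k),\qquad\gamma_k=\gamma_1k^{-a}, \tag{7}$$

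where $\gamma_1>0$ and $1/2<a<1$. Let $\{\mathcal F_k\}$ be a filtration such that $x_k$, $g_k$ and $\xi_{k-1}$ are $\mathcal F_k$-measurable.

**Theorem 5.** *For almost every $v$, the following holds. Assume that the $\xi_k$ are uniformly bounded, that $\mathbb{E}[\xi_k|\mathcal F_k]=0$, and that $\Sigma_k=\mathbb{E}[\xi_k\xi_k^T|\mathcal F_k]$ is uniformly positive definite. If the sequence (7) is almost surely bounded, then it converges almost surely to a local minimizer at which quadratic growth holds.*

*Proof.* As in [6], we use the Moreau envelope

$$U(x)=\min_z\{F(z)+\rho\|z-x\|^2\}.$$

Let $\hat x$ be the minimizer. Then $\nabla U(x)=2\rho(x-\hat x)\in\partial F(\hat x)$, and $\nabla U$ is Lipschitz. Its zeros are the critical points of $F$. We have $U\le F$, with equality at these points. Weak convexity gives

$$g^T\nabla U(x)\ge\tfrac12\|\nabla U(x)\|^2\quad\text{for }g\in\partial F(x). \tag{8}$$

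If $U_0$ is the envelope of $F_0$, then $\nabla U(x)=\nabla U_0(x+v/(2\rho))-v$. By (S), for almost every $v$, the matrix $\nabla^2U$ exists and is nonsingular at every critical point. Fix such a $v$. The critical points are isolated, and hence countable.

It is proved in [9, Sections 4 and 5] that, for a subdifferentially regular locally Lipschitz function with dense noncritical values, all accumulation points of (7) are almost surely critical under our assumptions. The set of accumulation points is connected, so $x_k$ converges. If $\nabla^2U$ is positive definite at the limit, quadratic growth follows from $F\ge U$.

It remains to exclude a given critical point at which $\nabla^2U$ has a negative eigenvalue. Let this point be $0$, with $U(0)=0$. Let $\mathcal B$ be a small ball around it, fix $k_0$, and put

$$\mathcal E=\{x_k\to0,\text{ and }x_k\in\mathcal B\text{ for all }k\ge k_0\}.$$

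We show that $\mathbb{P}(\mathcal E)=0$. Below, $c_1$ and $C$ denote positive constants, and $k$ is large. On $\mathcal B$, the norms $\|\nabla U(x)\|$ and $\|x\|$ are comparable, and $|U(x)|\le C\|x\|^2$. Thus (8) gives, for $x_j\in\mathcal B$,

$$U(x_{j+1})\le U(x_j)-c_1\gamma_j\|x_j\|^2+C\gamma_j^2-\gamma_j\nabla U(x_j)^T\xi_j. \tag{9}$$

(i) *There exists $R>0$ such that $\mathbb{P}(\mathcal E|\mathcal F_k)\le1/2$ whenever $U(x_k)\le-R\gamma_k$.*

Put $Z_j=\exp(\vartheta U(x_j)/\gamma_k)$ for $j\ge k$. By (9) and Hoeffding's lemma,

$$\log\mathbb{E}[Z_{j+1}/Z_j|\mathcal F_j]\le\frac{\vartheta\gamma_j}{\gamma_k}\big(-(c_1-C\vartheta)\|x_j\|^2+C\gamma_k\big).$$

For small $\vartheta>0$ and large $C_1$, the process $Z_j$ is therefore a supermartingale while $x_j\in\mathcal B$ and $U(x_j)\le-C_1\gamma_k$. The probability that $U$ rises above this level before the iterates leave $\mathcal B$ is at most $\exp(-\vartheta(R-C_1))$. Such a rise occurs on $\mathcal E$, which proves (i).

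(ii) *For every $C_2$, there exists $\pi>0$ such that $\mathbb{P}(\mathcal E|\mathcal F_k)\le1-\pi$ whenever $\|x_k\|^2\le C_2\gamma_k$.*

Put $\gamma=\gamma_k$. Let $z$ be an eigenvector for the negative eigenvalue, of length $K\sqrt\gamma$, where $K\ge1$. After decreasing $c_1$ if necessary,

$$U(\hat z)\le F(\hat z)\le U(z)\le-c_1K^2\gamma,\qquad\|\hat z\|\le CK\sqrt\gamma.$$

Choose $C_3$ such that $\|g_j+\xi_j\|^2\le\rho C_3$ on $\mathcal B$. On the ball $\mathcal D=\{x:\|x-\hat z\|^2\le C_3\gamma\}$, we have $U\le(-c_1K^2+CK)\gamma$. Fix $K$ so that this is at most $-R\gamma$.

Let $T$ be the first $j\ge k$ such that $x_j\in\mathcal D$, $x_j\notin\mathcal B$ or $j=2k$. We change the measure, as is usual for lower bounds in large deviations. Conditionally on $\mathcal F_k$, define $\mathbb{Q}$ by the density

$$\prod_{k\le j<T}\big(1+b_j^T\Sigma_j^{-1}\xi_j\big),\qquad b_j=2\rho(x_j-z).$$

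The factors are positive if $\mathcal B$ is small. Under $\mathbb{Q}$, the conditional mean of $\xi_j$ is $b_j$. The vector $g_j+b_j$ is a subgradient of the $\rho$-strongly convex function $F+\rho\|\cdot-z\|^2$, whose minimizer is $\hat z$. Hence, for $j<T$,

$$\mathbb{E}_{\mathbb{Q}}[\|x_{j+1}-\hat z\|^2|\mathcal F_j]\le(1-2\rho\gamma_j)\|x_j-\hat z\|^2+\rho C_3\gamma_j^2\le(1-\rho\gamma_j)\|x_j-\hat z\|^2.$$

Since $\gamma_j\ge\gamma/2$, summation gives

$$\mathbb{E}_{\mathbb{Q}}\sum_{k\le j<T}\|x_j-\hat z\|^2\le CK^2.$$

Each term exceeds $C_3\gamma$, and $k\gamma\to\infty$. Thus $\mathbb{Q}(T<2k)\ge1/2$.

For $j<T$, we also have $\|b_j\|\le CK\|x_j-\hat z\|$. The relative entropy $H$ of $\mathbb{Q}$ therefore satisfies

$$H\le\mathbb{E}_{\mathbb{Q}}\sum_{k\le j<T}b_j^T\Sigma_j^{-1}b_j\le CK^4.$$

For every event $\mathcal A$, we have $H\ge\mathbb{Q}(\mathcal A)\log(1/\mathbb{P}(\mathcal A|\mathcal F_k))-\log2$. So $\mathbb{P}(T<2k|\mathcal F_k)$ is bounded away from zero. Applying (i) at time $T$ proves (ii).

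(iii) Take $C_2$ large. Suppose that $\mathcal E$ occurs and that $\|x_k\|^2>C_2\gamma_k$ for all large $k$. Put $Y_k=U(x_k)/\gamma_{k-1}$. Since $1/\gamma_k-1/\gamma_{k-1}\to0$, (9) gives

$$Y_{k+1}\le Y_k-\tfrac12c_1\|x_k\|^2-\nabla U(x_k)^T\xi_k.$$

Here $\sum\|x_k\|^2=\infty$. By the strong law for martingales, the accumulated last terms are almost surely $\mathrm{o}(\sum_{j\le k}\|x_j\|^2)$. Hence $Y_k\to-\infty$.

Thus, almost surely on $\mathcal E$, the hypothesis of (i) or (ii) holds infinitely often. Lévy's zero-one law says that $\mathbb{P}(\mathcal E|\mathcal F_k)\to1$ almost surely on $\mathcal E$. Therefore $\mathbb{P}(\mathcal E)=0$. □

## 4 Failure of random initialization

We now construct a function $F_0$ on $\mathbb{R}^3$ for which

$$x_{k+1}=x_k-(\nabla F_0(x_k)-v) \tag{10}$$

converges to a saddle point for most $(x_0,v)$. The step size is normalized to one, and the Hessian will be bounded by a prescribed $\kappa\in(0,1)$.

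Let $\mathcal S$ be the set of symmetric $3\times3$ matrices $M$ with $\|M-I\|<\kappa$. Choose a rational $\lambda\in(0,1)$ such that

$$A=\operatorname{diag}(\lambda^{-3},\lambda,\lambda^{12})\in\mathcal S.$$

Our function has the form

$$F_0(x)=\tfrac12x^T(I-A)x-\psi(x).$$

With $p=(I-A)^{-1}v$, iteration (10) becomes

$$x_{k+1}-p=A(x_k-p)+\nabla\psi(x_k). \tag{11}$$

The function $\psi$ is supported on small balls that avoid most points $p$. At rare times, the orbit passes through a short sequence of these balls, which we call a gate. A gate permutes the three axes cyclically. Since $\det A<1$, errors then contract. The idea of exchanging expanding and contracting directions is due to Mañé and Bochi [2].

The difficulty is that the gates must have small volume and yet catch the orbits of most $p$, much as a Nikodym set meets lines through most points. For this purpose each orbit carries a displacement along $e_2$, its *address*, which leads it into the next gate. The address for gate $i+2$ is written at gate $i$ as a tiny displacement along $e_1$. The instability magnifies it, and gate $i+1$ turns it into the direction $e_2$.

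### 4.1 Gates

Let $\Pi e_1=e_2$, $\Pi e_2=e_3$ and $\Pi e_3=e_1$. The next lemma shows that a gate can apply $\Pi$ exactly, although it knows $p$ only approximately.

**Lemma 6.** *There exist $J\ge1$ and $A_0,\dots,A_{J-1}\in\mathcal S$ such that $A_{J-1}\cdots A_0=\Pi$ and the recursion*

$$N_0=0,\qquad N_{j+1}=A_jN_j+A_j-A \tag{12}$$

*gives $N_J=0$.*

*Proof.* Consider the group of pairs of matrices $(M,B)$ with $\det M>0$ and product $(M,B)(M',B')=(MM',MB'+B)$. Let $\Gamma$ be the semigroup generated by $(M,I)$, $M\in\mathcal S$. We show that $\Gamma$ is the whole group.

Every positive definite matrix is a power of an element of $\mathcal S$. So the first components of $\Gamma$ form the group generated by the positive definite matrices. For a positive diagonal $D$, this group contains $TDT^{-1}=(TT^T)(T^{-T}DT^{-1})$. It therefore has an interior point, and by connectedness it contains all matrices of positive determinant.

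Let $w\in\Gamma$. Choose $w',g_2\in\Gamma$ such that $g_1=w'w=(R_1,B_1)$ and $g_2=(R_2,B_2)$, where $R_1=\operatorname{diag}(1,-1,-1)$ and $R_2=\operatorname{diag}(-1,1,-1)$. Then

$$(g_1g_2)^2(g_2g_1)^2=\Big(I,\ (I+R_1R_2)\big((I+R_2)B_1+(I+R_1)B_2\big)\Big)=(I,0).$$

This product ends with $w$, so $w^{-1}\in\Gamma$. Thus $\Gamma$ is a group. Conjugating $(I,I)$ gives $(I,M)$ for every $M$ with $\det M>0$. Every matrix is a difference of two such matrices, which proves the claim.

Now write

$$\big(\Pi,\ (I-\Pi)(I-A)^{-1}\big)=(A_{J-1},I)\cdots(A_0,I).$$

By (12), $N_{j+1}+I=A_j(N_j+I)+(I-A)$. Hence $N_J+I=\Pi+(I-\Pi)=I$. □

Put $C_0=4+\max_j\|N_j\|$. Let $\chi_0:\mathbb{R}\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\ell\ge1$, define

$$\chi(x)=\chi_0\big(\ell^{-1}\log(\|x\|/C_0)\big),\qquad\psi_j(x)=\tfrac12\chi(x)\,x^T(A_j-A)x,$$

with $\chi(0)=1$. Then $\nabla^2\psi_j=\chi\,(A_j-A)+\mathrm{O}(1/\ell)$. Fix $\ell$ so large that all matrices $A+\nabla^2\psi_j(x)$ lie in a compact subset of $\mathcal S$. Let $R>C_0$ be an integer such that $\chi$ vanishes for $\|x\|\ge R$.

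### 4.2 Planned orbits

Let $t$ be a sufficiently large integer. From now on, the constants in $\mathrm{O}(\cdot)$ depend only on the objects already fixed. Define

$$k_0=0,\quad k_{i+1}=k_i+J+t+i,\quad\theta_i=\lambda^{t+i},\quad\eta_i=\theta_i^{1/(4J)},\quad r_0=1,\quad r_{i+1}=\theta_i^2r_i.$$

We also use these formulas for $k_i$ and $\theta_i$ with $i=-1,-2$. Gate $i$ acts at the times $k_i+j$, $0\le j<J$, on the scale $r_i$. Put $M_k=A_j$ at these times, and $M_k=A$ otherwise.

**Transport of addresses.** Let $\bar e=(A_{J-1}\cdots A_1)^{-1}e_1$ and $\beta_i=\theta_{i-2}^3/\theta_{i-1}$. For $i\ge0$, define $b_{i,k}=0$ for $k\le k_{i-2}$, and

$$b_{i,k_{i-2}+1}=\beta_i\bar e,\qquad b_{i,k+1}=\begin{cases}M_kb_{i,k},&k_{i-2}<k<k_i,\\ Ab_{i,k},&k\ge k_i.\end{cases}$$

The vector $b_{i,k}$ is $\mathrm{O}(\theta_i^2)$ until time $k_{i-2}+J$. It is then a multiple of $e_1$ until time $k_{i-1}$. At time $k_{i-1}+j$ it equals $A_{j-1}\cdots A_0e_1/\theta_{i-1}$, whose second component is either zero or large. For $k\ge k_{i-1}+J$, it equals $\lambda^{k-k_i}e_2$. Consequently,

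$$\|b_{i,k}\|=\mathrm{O}(1/\theta_i),\qquad|e_2^Tb_{i,k}-\lambda^j|\ge\lambda^J(1-\lambda)\quad(0\le j<J,\ k\ne k_i+j). \tag{13}$$

**Values of addresses.** For each $i$, Bertrand's postulate gives distinct primes $m_{i0},\dots,m_{i,J-1}$ in $[\eta_i^{-2},2^{J+1}\eta_i^{-2}]$. Let $\Lambda$ be the denominator of $\lambda$. By the Chinese remainder theorem, for each $\nu\in\mathbb{Z}^3$ there is a multiple $a_i(\nu)$ of $\Lambda^J$ in $[0,\Lambda^J\prod_jm_{ij})$ such that

$$\nu_2+\lambda^ja_i(\nu)\equiv3R(\nu_1\bmod3R)+9R^2(\nu_3\bmod3R)\pmod{m_{ij}},\quad0\le j<J. \tag{14}$$

Thus $a_i(\nu)=\mathrm{O}(\theta_i^{-1/2})$. We also take numbers $\omega_i\in[0,\theta_i^{-1/2}]$, to be chosen later.

**Cells.** We define nested cubes of parameters $p$, called cells. Each cell of level $i$ has an address $\sigma_i$.

For $0\le i\le4$, the only cell is the cube of side $r_4$ centered at zero, and $\sigma_i=r_i\omega_i$.

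Let $i\ge5$, and let $K_i(\nu)$ be the closed cube with center $r_i\nu$ and side $(1-\eta_i)r_i$. On a cell $Q'$ of level $i-1$, the vector

$$o=\sum_{l<i}\sigma_lb_{l,k_{i-2}} \tag{15}$$

is constant. The children of $Q'$ are the cubes $K_i(\nu)-o$ contained in $Q'$. Their addresses are $\sigma_i=r_i(a_i(\nu)+\omega_i)$.

The children cover a fraction $1-\mathrm{O}(\eta_i)$ of their parent. We say that $p$ *survives* if it lies in a cell of every level. For such $p$, (13) gives

$$\sigma_i=\mathrm{O}(\theta_i^{-1/2}r_i),\qquad\sum_{l>i}\|\sigma_lb_{l,k}\|=\mathrm{O}(\theta_i^{1/2}r_i)\quad\text{for all }k. \tag{16}$$

Let $p$ survive, let $p_i$ be the center of its cell of level $i$, and let $\|\varepsilon_0\|\le r_4$. The *planned orbit* of $(p,\varepsilon_0)$ is

$$\bar x_k=p+\sum_{l\ge0}\sigma_lb_{l,k}+\varepsilon_k+n_k,\qquad\varepsilon_{k+1}=M_k\varepsilon_k. \tag{17}$$

Here $n_k=N_j(p-p_i)$ if $k=k_i+j$ with $0\le j<J$, and $n_k=0$ otherwise.

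**Lemma 7.** *Let $k_i\le k<k_{i+1}$. Then $\|\varepsilon_k\|=\mathrm{O}(\theta_ir_i)$, and $\|\varepsilon_k\|=\mathrm{O}(\theta_ir_{i+2})$ if $i\ge3$. Furthermore, $\|\bar x_k-p\|=\mathrm{O}(\lambda^{k-t})$.*

*Proof.* We have $\varepsilon_{k_{i+1}}=\operatorname{diag}(\theta_i^{-3},\theta_i,\theta_i^{12})\,\Pi\varepsilon_{k_i}$. Between $k_i$ and $k_{i+3}$, each component visits every axis once. Its total factor is $\mathrm{O}(\theta_i^{10})$, and all intermediate factors are $\mathrm{O}(\theta_i^{-3})$. On the other hand, $r_{i+7}/r_{i+4}$ is a constant multiple of $\theta_i^6$. By induction,

$$\|\varepsilon_{k_{3l}}\|=\mathrm{O}(\theta_{3l}^4r_{3l+4})\le r_{3l+4}\qquad(l\ge1).$$

Hence $\|\varepsilon_k\|=\mathrm{O}(\theta_{3l}r_{3l+4})$ for $k_{3l}\le k\le k_{3l+3}$ and $l\ge1$. For $k\le k_3$, we have $\|\varepsilon_k\|=\mathrm{O}(\theta_0^{-3}r_4)=\mathrm{O}(\theta_0r_2)$. This proves the first two estimates.

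By (16) and (17),

$$\|\bar x_k-p\|=\mathrm{O}\Big(\lambda^k\sum_{l\le i}\theta_l^{-1}r_l\lambda^{-k_l}\Big).$$

The first term of the sum is $\lambda^{-t}$, and the ratio of consecutive terms is $\mathrm{O}(\theta_l)$. □

For a cell $Q$ of level $i$ with center $p_Q$, and for $0\le j<J$, we call

$$z_{Q,j}=p_Q+\sum_{l\le i}\sigma_lb_{l,k_i+j} \tag{18}$$

a *site of type $(i,j)$*. If $p\in Q$ and $k=k_i+j$, then

$$\bar x_k-z_{Q,j}=(I+N_j)(p-p_Q)+\sum_{l>i}\sigma_lb_{l,k}+\varepsilon_k,\qquad\|\bar x_k-z_{Q,j}\|<C_0r_i. \tag{19}$$

**Lemma 8.** *Two sites of type $(i,j)$ either coincide or are at least $3Rr_i$ apart. If their cells have different parents, they are at least $\eta_{i-1}r_{i-1}/2$ apart.*

*Proof.* Suppose that the ancestors of the two cells first differ at level $l<i$. The centers of the cells are then at least $\eta_lr_l$ apart. In (18), the terms with index less than $l$ agree. The remaining terms are $\mathrm{O}(\theta_l^{1/2}r_l)$, by (16) and $\lambda^{k_i-k_l}\le\theta_l$. Hence the sites are at least $\eta_lr_l/2$ apart, which implies both bounds.

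Suppose now that the cells have the same parent. Up to a common translation, their sites have the form $r_i(\nu+\lambda^ja_i(\nu)e_2)$. We may assume that their indices $\nu_1$ differ by less than $3R$, and likewise for $\nu_3$. If these indices agree, the second coordinates differ by a multiple of $m_{ij}r_i$. Otherwise, the right-hand sides of (14) are distinct multiples of $3R$ in $[0,27R^3)$. Since $m_{ij}\ge30R^3$ for large $t$, the assertion follows. □

Put $\bar x_\infty=p$. We call $(p,\varepsilon_0)$ *good* if $p$ survives and

$$\|\bar x_k-z\|\ge r_i/\eta_i \tag{20}$$

for every $(i,j)$, every site $z$ of type $(i,j)$, and every $k\in\{0,1,\dots,\infty\}$ other than $k_i+j$.

**Lemma 9.** *Choose the $\omega_i$ independently and uniformly. For each fixed $(p,\varepsilon_0)$, the probability that $p$ survives but the pair is not good is $\mathrm{O}(\sum_ik_{i+1}\eta_i)$. This bound tends to zero as $t\to\infty$.*

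*Proof.* Fix $(i,j)$ and $k\ne k_i+j$, and put $b_{i,\infty}=0$. We estimate the probability that $p$ survives and $\bar x_k$ lies within $2r_i/\eta_i$ of a site of type $(i,j)$.

Condition on $\omega_0,\dots,\omega_{i-1}$. This determines all cells up to level $i$. By (16) and (17), on survival we have

$$\bar x_k=y+r_i\omega_ib_{i,k}+\mathrm{O}(r_i),\qquad z_{Q,j}=z_Q^0+r_i\omega_i\lambda^je_2,$$

where $y$ and the points $z_Q^0$ are determined by the conditioning.

The event in question requires $\|z_Q^0-y\|=\mathrm{O}(\theta_i^{-3/2}r_i)$. By Lemma 8 with $\omega_i=0$, all such cells have the same parent. (For $i\le4$ there is only one cell.) By (14), the second coordinates of their points $z_Q^0/r_i$ lie within $27R^3$ of one coset of $m_{ij}\mathbb{Z}$. Hence

$$\omega_i\,(e_2^Tb_{i,k}-\lambda^j)$$

must lie within $\mathrm{O}(1/\eta_i)$ of a fixed coset of $m_{ij}\mathbb{Z}$. By (13), this variable is uniform on an interval whose length is at least a constant multiple of $m_{ij}$. The probability is therefore $\mathrm{O}(1/(\eta_im_{ij}))=\mathrm{O}(\eta_i)$.

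For $k\ge4k_{i+1}$, Lemma 7 gives $\|\bar x_k-p\|\le\lambda^{2k_i}\le r_i$. These times are thus covered by the case $k=\infty$. Summing over the other times and over $(i,j)$ proves the bound. It tends to zero because $k_{i+1}=\mathrm{O}((i+1)(t+i))$ and $\eta_i=\lambda^{(t+i)/(4J)}$. □

### 4.3 The counterexample

**Theorem 10.** *Let $\kappa,\delta\in(0,1)$. There exists a function $F_0:\mathbb{R}^3\to\mathbb{R}$ with the following properties.*

*(i) It is twice differentiable at every point, satisfies $\|\nabla^2F_0\|\le\kappa$, and grows quadratically at infinity.*

*(ii) Let $x_0$ and $v$ be independent and uniformly distributed in the unit ball. With probability at least $1-\delta$, iteration (10) converges to a point $p$ such that $\nabla F_0(p)=v$ and $\nabla^2F_0(p)$ has one negative and two positive eigenvalues.*

*Proof.* Put $x^\circ=\sigma_0b_{0,0}+\sigma_1b_{1,0}$ and $r=r_4/(2+2\|(I-A)^{-1}\|)$. Let $x_0-x^\circ$ and $v$ be independent and uniform in the ball of radius $r$. Set

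$$p=(I-A)^{-1}v,\qquad\varepsilon_0=x_0-x^\circ-p.$$

Then $p$ lies in the cell of level 4 and has density $\mathrm{O}(r_4^{-3})$. Also $\|\varepsilon_0\|\le r_4$, and $\bar x_0=x_0$. The probability that $p$ does not survive is $\mathrm{O}(\sum_i\eta_i)$.

By Lemma 9 and Fubini's theorem, we can fix $t$ and the $\omega_i$ so that the good pairs have probability greater than $1-\delta$. Choose a compact set $\mathcal G$ of good pairs with probability at least $1-\delta$. Let $\mathcal P$ be its projection onto the variable $p$.

*Definition of $\psi$.* A site $z_{Q,j}$ is called used if $Q$ meets $\mathcal P$. Around each used site of type $(i,j)$, take the closed ball of radius $Rr_i$, counting coincident sites of that type once.

These balls are disjoint. For equal types this follows from Lemma 8. For different types $(i,j)$ and $(i',j')$ with $i'\le i$, the first ball contains the point $\bar x_{k_i+j}$ of a good orbit, by (19). By (20), this point is more than $3Rr_{i'}$ from the center of the second ball.

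Next we define the functions that write the addresses. For $i\ge5$, let $\chi_{i\nu}$ be a smooth cutoff that equals one within distance $\eta_ir_i/4$ of $K_i(\nu)$ and is supported in the concentric cube of side $r_i$. Its derivatives of order $l\le2$ can be taken to be $\mathrm{O}((\eta_ir_i)^{-l})$. Put

$$\varphi_i(x)=\beta_i\sum_{\nu}r_i(a_i(\nu)+\omega_i)\,\chi_{i\nu}(x)\,\bar e^T(x-r_i\nu).$$

Its derivatives of order $l\le2$ are $\mathrm{O}(\theta_i^{3/2}\eta_i^{-l}r_i^{2-l})=\mathrm{O}(\theta_ir_i^{2-l})$. For $2\le i\le4$, put $\varphi_i(x)=\beta_i\sigma_i\bar e^T(x-z)$, where $z$ is the only site of type $(i-2,0)$.

On the ball around a used site $z$ of type $(i,j)$, define

$$\psi(x)=r_i^2\,\psi_j\Big(\frac{x-z}{r_i}\Big)+\mathbf 1_{\{j=0\}}\,\chi\Big(\frac{x-z}{r_i}\Big)\varphi_{i+2}(x).$$

Set $\psi=0$ outside the balls. The Hessian of the second term is $\mathrm{O}(\theta_i)$. Hence $A+\nabla^2\psi\in\mathcal S$ on every ball, provided that $t$ was chosen large.

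*Differentiability.* On a ball of gate $i$, we have $\psi=\mathrm{O}(r_i^2)$ and $\nabla\psi=\mathrm{O}(r_i)$. Thus $\psi$ is $C^1$. Each gate has finitely many balls, and by Lemma 7 the balls accumulate only on $\mathcal P$. So $\psi$ is smooth outside $\mathcal P$.

Let $p\in\mathcal P$. By (20) with $k=\infty$, it lies in no ball, and on the balls of gate $i$ we have $\|\nabla\psi(x)\|=\mathrm{O}(\eta_i\|x-p\|)$. Therefore $\nabla\psi$ vanishes at $p$ and has derivative zero there. It follows that $F_0$ is twice differentiable everywhere, that $\|\nabla^2F_0\|\le\kappa$, and that

$$\nabla F_0(p)=v,\qquad\nabla^2F_0(p)=I-A.$$

*The orbits.* We check that the planned orbit of every pair in $\mathcal G$ satisfies (11).

If $k$ is not a gate time, (20) gives $\nabla\psi(\bar x_k)=0$. Each term of $\bar x_k-p$ is then multiplied by $A$, as required.

If $k=k_i+j$, then (19) gives

$$\nabla\psi(\bar x_k)=(A_j-A)(\bar x_k-z_{Q,j})+\mathbf 1_{\{j=0\}}\nabla\varphi_{i+2}(\bar x_k).$$

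By (19) and (12), the first term replaces $A$ by $A_j$ in the updates of $\varepsilon_k$ and of $b_{l,k}$ for $l>i$. It also turns $N_j(p-p_i)$ into $N_{j+1}(p-p_i)$, which vanishes at the end of the gate by Lemma 6.

It remains to verify that

$$\nabla\varphi_{i+2}(\bar x_{k_i})=\sigma_{i+2}\beta_{i+2}\bar e=\sigma_{i+2}b_{i+2,k_i+1}.$$

For $i\le2$, this is immediate. For $i\ge3$, let $K_{i+2}(\nu)-o$ be the cell of level $i+2$ containing $p$. By (15) and (17), $\bar x_{k_i}=p+o+\varepsilon_{k_i}$. By Lemma 7, this point is at distance less than $\eta_{i+2}r_{i+2}/4$ from $K_{i+2}(\nu)$, and the formula follows.

Thus $x_k=\bar x_k$ for all $k$, and $x_k\to p$ by Lemma 7.

Finally, all these orbits and balls lie in a bounded set. Outside it, a logarithmic cutoff like $\chi$ changes $\frac12x^T(I-A)x$ into $\frac\kappa4\|x\|^2$ while preserving the Hessian bound. Replacing $F_0(x)$ by $r^{-2}F_0(x^\circ+rx)$ makes both sampling balls equal to the unit ball. □

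The same failure occurs with $C^\infty$ functions $f$ and $c$, when only the convex function $h$ lacks structure.

**Corollary 11.** *Let $\alpha\in(0,1]$. Take $n=m=3$, $f(x)=-\|x\|^2/8$, $c(x)=x$ and $\tau=3/4$. There exists a finite convex function $h$ such that, for a set of $(x_0,u,v)$ of positive measure, the damped iteration*

$$x_{k+1}=x_k+\alpha\,d(x_k)$$

*converges to a KKT point at which $\nabla^2F$ exists and has a negative eigenvalue.*

*Proof.* Take $F_0$ from Theorem 10 with $\kappa=\alpha/4$, and put $\phi=\frac12\|\cdot\|^2-F_0/\alpha$. Its Hessian lies between $\frac34I$ and $\frac54I$. Hence its conjugate $\phi^*$ is twice differentiable, with Hessian at least $\frac45I$. So $h=\phi^*-\frac38\|\cdot\|^2$ is convex.

Let $v'=v-u/4$ and $z_k=x_k+u+v'$. The optimality condition of (2) reads $\nabla\phi^*(x_k+u+d(x_k))=z_k$. Hence $x_k+u+d(x_k)=\nabla\phi(z_k)$, and

$$z_{k+1}=z_k-(\nabla F_0(z_k)-\alpha v').$$

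The linear map $(x_0,u,v)\mapsto(z_0,\alpha v')$ is onto. By Theorem 10, on a set of positive measure, $z_k$ converges to a saddle point $p$ as described there. Then $x_k$ converges to a KKT point, at which

$$\nabla^2F=\big(I-\nabla^2F_0(p)/\alpha\big)^{-1}-I.$$

This matrix has a negative eigenvalue. □

In this example, $x+d(x)$ is also the proximal point of $F$ with parameter one. The corollary therefore covers the damped proximal point, proximal gradient and prox-linear methods considered in [7]. Assumptions (A.I) and (A.II) hold with $\rho=1/4$, so Theorems 4 and 5 apply to the same problem.

## 5 Conclusion

We compared three ways of avoiding saddle points for generically perturbed problems without active manifolds or definability. Under the stated boundedness, step-size and noise assumptions, negative-curvature searches and noise still lead to strict local minimizers. Random initialization can fail, even for an everywhere twice differentiable function with bounded Hessian.

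The function in Theorem 10 is constructed for a given step size. We do not know whether a single function can defeat a step size drawn at random from an interval. The case $\gamma_k=\gamma_1/k$ of Theorem 5 also remains open.

## References

[1] Bianchi, P., Hachem, W., Schechtman, S.: Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Mathematics of Operations Research **49**(3), 1761–1790 (2024)

[2] Bochi, J.: Genericity of zero Lyapunov exponents. Ergodic Theory and Dynamical Systems **22**(6), 1667–1696 (2002)

[3] Bodard, A., Ahookhosh, M., Patrinos, P.: Second-order methods for provably escaping strict saddle points in composite nonconvex and nonsmooth optimization. Preprint (2025)

[4] Cartis, C., Gould, N.I.M., Toint, P.L.: Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802 (2020)

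[5] Davis, D., Díaz, M., Drusvyatskiy, D.: Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. SIAM Journal on Optimization **32**(3), 1958–1983 (2022)

[6] Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization **29**(1), 207–239 (2019)

[7] Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Foundations of Computational Mathematics **22**, 561–606 (2022)

[8] Davis, D., Drusvyatskiy, D., Jiang, L.: Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. Foundations of Computational Mathematics (2025)

[9] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics **20**, 119–154 (2020)

[10] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM Journal on Optimization **26**(1), 513–534 (2016)

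[11] Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proceedings of the American Mathematical Society **139**(7), 2519–2527 (2011)

[12] Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)

[13] Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Mathematical Programming **176**, 311–337 (2019)

[14] Muşat, A.-A., Boumal, N.: A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026)

[15] Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability **18**(2), 698–712 (1990)

[16] Rockafellar, R.T.: Maximal monotone relations and the second derivatives of nonsmooth functions. Annales de l'Institut Henri Poincaré, Analyse Non Linéaire **2**(3), 167–184 (1985)

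[17] Stella, L., Themelis, A., Patrinos, P.: Forward-backward quasi-Newton methods for nonsmooth optimization problems. Computational Optimization and Applications **67**(3), 443–487 (2017)

[18] Wang, P., Díaz, M., Jiang, L.: Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384 (2026)

[19] Yamashita, H.: Convergence to a second-order critical point of composite nonsmooth problems by a trust region method. Preprint (2022)
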